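\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}

\newcommand{\Ab}{\mathbf A}\newcommand{\Bb}{\mathbf B}\newcommand{\Cb}{\mathbf C}
\newcommand{\Db}{\mathbf D}\newcommand{\Eb}{\mathbf E}\newcommand{\Fb}{\mathbf F}
\newcommand{\Gb}{\mathbf G}\newcommand{\Hb}{\mathbf H}\newcommand{\Ib}{\mathbf I}
\newcommand{\Jb}{\mathbf J}\newcommand{\Kb}{\mathbf K}\newcommand{\Lb}{\mathbf L}
\newcommand{\Pb}{\mathbf P}\newcommand{\Qb}{\mathbf Q}\newcommand{\Rb}{\mathbf R}
\newcommand{\Sm}{\mathbf S}\newcommand{\Ub}{\mathbf U}\newcommand{\Vb}{\mathbf V}
\newcommand{\Wb}{\mathbf W}\newcommand{\Xb}{\mathbf X}\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\hU}{\widehat{\mathbf U}}\newcommand{\hL}{\widehat{\mathbf L}}
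\newcommand{\hF}{\widehat{\mathbf F}}\newcommand{\hB}{\widehat{\mathbf B}}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\Om}{\bm\Omega}\newcommand{\La}{\bm\Lambda}
\newcommand{\De}{\bm\Delta}\newcommand{\Th}{\bm\Theta}\newcommand{\SB}{\bm\Sigma_B}
\newcommand{\bb}{\bm b}\newcommand{\bu}{\bm u}\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}\newcommand{\bg}{\bm g}\newcommand{\mb}{\bar{\bm b}}
\newcommand{\Tr}{\operatorname{Tr}}\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{Penalized Principal Component Analysis for Large-dimension Factor Model: A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of He, Liu, Pan and Wang (2024), which states convergence rates for the factor scores, loadings and common components estimated by fusion Penalized Principal Component Analysis (PPCA). The proof consists of two variance computations, Weyl's inequality and substitution in the eigenvector equation. It uses no random matrix theory and no limits of eigenvalues or rotation matrices. It applies whenever the shrunken loadings remain nondegenerate, which covers every bounded tuning parameter, data-driven or not, and the oracle choice of those authors. Their theorem is printed with no restriction on the tuning parameter, and we show that it is false in that generality. A separate argument determines exactly which degenerate designs still obey the rates. The rates are thereby proved for every design in which they follow from the stated assumptions.

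\medskip
\noindent\textit{Keywords:} Convergence rate; Factor model; Fusion penalty; Principal component analysis.
\end{abstract}

\section{Introduction}

Approximate factor models \citep{CR83} describe a panel of $N$ series over $T$ periods by a few common factors and weakly correlated noise. They are usually fitted by Principal Component Analysis (PCA), whose large-panel theory goes back to \citet{SW02}, \citet{BN02} and \citet{Bai03}. Later work covers, among other things, weighted principal components \citep{BL13}, estimators that overweight the sample mean \citep{LP20} and finite-sample error bounds \citep{ZBC26}.

When many series have similar loadings, it is natural to shrink the loadings towards one another. \citet{Yu20} did so along the edges of an observed network. They obtained convergence rates for $N\gtrsim T$, assuming that the Gram matrix of the shrunken loadings has distinct eigenvalues bounded away from zero. \citet{He24} penalized all pairs of loadings and used the resulting Penalized PCA (PPCA) estimator to search for latent groups. Their main result, Theorem 3.1, states the convergence rates of PPCA with no relation between $N$ and $T$ and no condition on the tuning parameter. That theorem is our subject.

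The simplest earlier proof of rates of this kind that we know is that of \citet{BN23}, which sharpens \citet{BN20} and treats PCA without a penalty. We take from it the idea of bounding the eigenvector equation in matrix norms, and our step for the factor scores is essentially theirs. Their route to the three rates passes through three lemmas: the limit of the sample eigenvalues, the limit of the rotation matrix, and the equivalence of several rotation matrices. For the loadings it needs a further estimate, of the product of the noise and the factor estimation error. It also assumes that the squared spectral norm of the noise is $O_p(N+T)$, which in the present model would be supplied by a random matrix theorem such as that of \citet{Lat05}. Their framework is broader in other respects, since it allows weak loadings and leads to limiting distributions. The proofs of \citet{Yu20} and \citet{He24} are placed in supplements that we have not seen, and no lemma of either paper is used here.

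This paper makes two contributions. Firstly, we prove the PPCA rates without the three lemmas, the further estimate or the random matrix bound. The eigenvector equation is substituted directly into the noise term of the loadings, so that the loading rate does not rest on the factor rate. This is a form of the symmetry between factors and loadings used by \citet{BN20}, arranged so that it survives the penalty and gives the faster rate. The noise matrix is controlled by the familiar second-moment bound on its Gram matrix, as in \citet{BN02,BN20}. That bound is crude, but its $T\times T$ version suffices for the factors and its $N\times N$ version suffices for the loadings. Secondly, we settle the range of validity of the theorem. Besides a misprinted normalization, the printed statement fails for some diverging tuning parameters. We identify all designs in which the rates fail and prove them in all others.

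Section \ref{sec:method} recalls the model and the estimator, Section \ref{sec:theory} states and discusses the results, and Section \ref{sec:concl} concludes. Appendix \ref{app:main} contains the whole proof of the main theorem. Appendix \ref{app:deg} treats the degenerate designs.

Our notation is as follows. We write $\|\Ab\|$ and $\|\Ab\|_F$ for the spectral and Frobenius norms, and $\lambda_j(\Ab)$ for the $j$-th largest eigenvalue of a symmetric matrix. For a positive and possibly random $a$, the relation $\Ab=O_p(a)$ means that $\|\Ab\|/a$ is bounded in probability, and $o_p(a)$ is read likewise. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. Limits are taken along an arbitrary sequence with $N,T\to\infty$. Weyl's inequality is the bound $|\lambda_j(\Ab_1)-\lambda_j(\Ab_2)|\le\|\Ab_1-\Ab_2\|$ for symmetric $\Ab_1,\Ab_2$.

\section{Methodology}\label{sec:method}

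\subsection{Preliminary}

The observed $T\times N$ panel is
\begin{equation}
\Xb=\Fb\Bb^\top+\Eb .
\end{equation}
Here $\Fb=(f_{tl})$ is the random $T\times r$ matrix of factor scores, $\Bb=(\bb_1,\ldots,\bb_N)^\top$ is the deterministic $N\times r$ matrix of loadings, and $\Eb$ is the noise. The number $r$ is fixed and known. The common component is $\Cb=\Fb\Bb^\top$. We denote the mean loading by $\mb=N^{-1}\sum_i\bb_i$ and its length by $\beta=\|\mb\|$.

\subsection{PPCA estimators of factor loadings and scores}

For a tuning parameter $\lambda\ge0$, \citet{He24} minimize
\[
\frac1{NT}\|\Xb-\Fb\Bb^\top\|_F^2+\frac{\lambda}{N^2}\sum_{i<j}\|\bb_i-\bb_j\|^2
\quad\text{subject to}\quad \Fb^\top\Fb=T\Ib_r .
\]
Let $\bu=N^{-1/2}(1,\ldots,1)^\top$ and $\Db=\Ib_N+\lambda(\Ib_N-\bu\bu^\top)$. Let $\La_r$ be the diagonal matrix of the $r$ largest eigenvalues of $\Xb\Db^{-1}\Xb^\top/(NT)$, in decreasing order. The PPCA estimators are given by
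\begin{equation}\label{eq:ppca}
\frac{\Xb\Db^{-1}\Xb^\top}{NT}\hF=\hF\La_r,\qquad \hF^\top\hF=T\Ib_r,\qquad
\hB=\frac1T\Db^{-1}\Xb^\top\hF,\qquad \hC=\hF\hB^\top .
\end{equation}
With $\alpha=1/(1+\lambda)$ we have
\begin{equation}\label{eq:D}
\Db^{-1}=\alpha\Ib_N+(1-\alpha)\bu\bu^\top,\qquad \Tr(\Db^{-2})=1+(N-1)\alpha^2 .
\end{equation}
The signal left after shrinkage is measured by
\begin{equation}\label{eq:Om}
\Om=\frac{\Bb^\top\Db^{-1}\Bb}{N}=\alpha\frac{\Bb^\top\Bb}{N}+(1-\alpha)\mb\mb^\top,
\qquad \omega=\lambda_r(\Om).
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

We list the assumptions, state the main theorem, and then describe what happens when the penalty drives $\omega$ to zero.

\subsection{Assumptions}

The following conditions are those of \citet{He24}. In each of them $M$, $c_1$ and $c_2$ are some positive constants.

\begin{asmp}\label{a1}
$\Fb^\top\Fb=T\Ib_r$ almost surely. Each $f_{tl}$ has mean $0$, variance $1$ and fourth moment at most $M$, and $\mathbb E\|\bm v^\top\Fb\|^2\le M$ for every unit vector $\bm v$.
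\end{asmp}

\begin{asmp}\label{a2}
The entries of $\Bb$ are bounded by $M$ in absolute value, and $\Bb^\top\Bb/N$ converges to a matrix $\SB$ with distinct eigenvalues in $[c_2,c_1]$.
\end{asmp}

\begin{asmp}\label{a3}
$\Eb=\Pb_1\Sm\Pb_2$, where the $T\times N$ matrix $\Sm$ is independent of $\Fb$ and has independent entries with mean $0$, variance $1$ and fourth moment at most $M$. The square matrices $\Pb_1,\Pb_2$ are deterministic, and the eigenvalues of $\Pb_1^\top\Pb_1$ and $\Pb_2^\top\Pb_2$ lie in $[c_2,c_1]$.
\end{asmp}

Our upper bounds use only the normalization of $\Fb$ from Assumption \ref{a1}, and only the positive definite limit of $\Bb^\top\Bb/N$ from Assumption \ref{a2}. Our counterexamples satisfy all three assumptions in full.

\subsection{Convergence rates of PPCA estimators}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $\lambda\ge0$ depend in any way on $N$, $T$ and the data, subject to
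\begin{equation}\label{eq:nondeg}
P(\omega\ge c)\to1\quad\text{for some constant }c>0 .
\end{equation}
Then $\Hb=\Om(\Fb^\top\hF/T)\La_r^{-1}$ is well defined and invertible with probability tending to one, $\Hb^\top\Hb\pto\Ib_r$, and
\begin{align}
\frac1T\|\hF-\Fb\Hb\|_F^2&=O_p\left(\frac1N+\frac{\Tr(\Db^{-2})}{NT^2}\right),\label{eq:rF}\\
\frac1N\|\hB-\Bb\Hb\|_F^2&=O_p\left(\frac1N\|(\Db^{-1}-\Ib_N)\Bb\|_F^2+\frac{\Tr(\Db^{-2})}{NT}+\frac1{N^2}\right),\label{eq:rB}\\
\frac1{NT}\|\hC-\Cb\|_F^2&=O_p\left(\frac1N\|(\Db^{-1}-\Ib_N)\Bb\|_F^2+\frac{\Tr(\Db^{-2})}{NT}+\frac1N\right).\label{eq:rC}
\end{align}
\end{theorem}

Setting $\Hb=\Ib_r$ on the exceptional event makes $\Hb$ invertible everywhere. The rates and the matrix $\Hb$ are those of Theorem 3.1 in \citet{He24}. Apart from allowing a random $\lambda$, the statement differs from theirs in two places, and the printed version is false in both.

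The first is the normalization in \eqref{eq:rC}, which is printed there as $1/N$. This is a misprint for $1/(NT)$, the normalization in Theorem 4.1 of \citet{Yu20}. Indeed, if $\lambda=1$ and $\mb=\bm0$, then $\Db^{-1}\Bb=\Bb/2$, and \eqref{eq:common} below gives $(NT)^{-1}\|\hC-\Cb\|_F^2\pto\Tr(\SB)/4$. Thus $N^{-1}\|\hC-\Cb\|_F^2$ diverges, while the stated rate is bounded.

The second is condition \eqref{eq:nondeg}, a weaker form of Assumption E of \citet{Yu20}. By \eqref{eq:Om} it holds automatically for every bounded $\lambda$, including one chosen by cross-validation from a bounded set. It holds for every $\lambda$ if $r=1$ and $\beta$ is bounded away from zero, because $\omega\ge\beta^2$ when $r=1$. It also holds whenever $\lambda\lesssim\lambda_1^*=N/(T\sum_i\|\bb_i-\mb\|^2)$, the oracle value used in the clustering theorems of \citet{He24}. In that case
\[
\Big\|\frac{\Bb^\top\Bb}{N}-\Om\Big\|\le\frac{\lambda}{N}\sum_i\|\bb_i-\mb\|^2\lesssim\frac1T ;
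\]
compare Corollary 4.1 of \citet{Yu20}. The next subsection shows that \eqref{eq:nondeg} cannot simply be dropped, and treats the cases it excludes.

\subsection{PPCA estimators under degenerate shrinkage}

By a \emph{design} we mean a deterministic sequence $(N,T,\lambda,\Bb)$ satisfying Assumption \ref{a2}. Every design has a subsequence along which either \eqref{eq:nondeg} holds, or $\omega\to0$ and $\beta$ converges. An $O_p$ bound holds if and only if every subsequence has a further subsequence along which it holds. It therefore remains to consider the second alternative.

\begin{theorem}\label{thm:deg}
Consider a design with $\omega\to0$ and $\beta\to\beta_\infty$. Call it \emph{admissible} if $N=O(T^2)$ and one of the following holds:
\[
\text{\rm(a)}\ \ \beta_\infty>0;\qquad\qquad
\text{\rm(b)}\ \ \lambda=o(N)\ \text{ and }\ \lambda\{\beta+(NT)^{-1/2}\}=O(1).
\]
\begin{enumerate}
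\item Under Assumptions \ref{a1} and \ref{a3}, the bounds \eqref{eq:rB} and \eqref{eq:rC} hold with any $O_p(1)$ matrix in place of $\Hb$.
\item If the design is admissible, then under Assumptions \ref{a1} and \ref{a3} all conclusions of Theorem \ref{thm:main} hold with $\Fb^\top\hF/T$ in place of $\Hb$. They hold with $\Hb$ itself if also $\lambda^2\beta^2=O(\min\{N,T\})$, which is automatic under {\rm(b)}.
\item If the design is not admissible, then there are $\Fb$ and $\Eb$ satisfying Assumptions \ref{a1} and \ref{a3} for which \eqref{eq:rF} fails, whatever random matrices are put in place of $\Hb$.
\end{enumerate}
\end{theorem}

For a concrete counterexample, take three equal groups with loadings $(2,0)$, $(0,2)$ and $(2.4,3.2)$, and let $\lambda=N$. Both choices appear in the simulations of \citet{He24}. By \eqref{eq:Om}, $\omega\asymp\alpha$ whenever $r\ge2$, so part 3 applies along $N=3T^3$.

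More generally, \eqref{eq:rF} improves on the PCA rate $N^{-1}+T^{-2}$ only when $\lambda\to\infty$ and $T^2=o(N)$. In that regime the assumptions imply \eqref{eq:rF} exactly when there is one factor and its mean loading stays away from zero. The obstruction is heteroskedasticity over time, which also makes PCA inconsistent for fixed $T$ \citep{Bai03}.

\section{Conclusions and discussions}\label{sec:concl}

The convergence rates of PPCA follow from two variance computations and the eigenvector equation, as long as the shrunken loadings are nondegenerate. The random quantities bounded in the proof do not involve $\lambda$, so data-driven tuning needs no extra argument. For degenerate designs we have given a necessary and sufficient condition for the rates to hold with some rotation.

We have not decided whether the extra condition in part 2 of Theorem \ref{thm:deg} is necessary for the particular matrix $\Hb$. Nor have we revisited the limiting distributions and the clustering results of \citet{He24}. In view of part 3, their validity for diverging $\lambda$ would be worth examining.

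\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\Wb=\Db^{-1}$, so that $\|\Wb\|=1$, and rescale:
\[
\Ub=\frac{\Fb}{\sqrt T},\quad \hU=\frac{\hF}{\sqrt T},\quad
\Lb=\frac{\Bb}{\sqrt N},\quad \hL=\frac{\hB}{\sqrt N},\quad
\Zb=\frac{\Eb}{\sqrt{NT}},\quad \Yb=\Ub\Lb^\top+\Zb .
\]
Then $\Ub$ and $\hU$ have orthonormal columns, $\|\Lb\|_F=O(1)$, $\Om=\Lb^\top\Wb\Lb$, and
\begin{equation}\label{eq:eig}
\hU\La_r=\Yb\Wb\Yb^\top\hU,\qquad \hL=\Wb\Yb^\top\hU,\qquad \Hb=\Om\Ub^\top\hU\La_r^{-1}.
\end{equation}
The two rates that appear are
\[
\delta=\frac1{\sqrt N}+\frac\alpha T,\qquad \eta=\frac1N+\frac1{\sqrt{NT}}+\frac\alpha{\sqrt T}.
\]

\begin{lemma}\label{lem}
Under Assumptions \ref{a1}--\ref{a3}, $\Yb=O_p(1)$ and, for any possibly random $\lambda\ge0$,
\[
\|\Zb\Wb\Lb\|+\|\Zb\Wb\Zb^\top\|=O_p(\delta),\qquad
\|\Ub^\top\Zb\Wb\|+\|\Zb\Wb\|^2=O_p(\eta).
\]
\end{lemma}

\begin{proof}
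The entries of $\Sm$ are centered and uncorrelated with unit variance. Hence, for deterministic $\Ab_1$ and $\Ab_2$,
\[
\mathbb E\|\Ab_1\Zb\Ab_2\|_F^2=\frac{\|\Ab_1\Pb_1\|_F^2\|\Pb_2\Ab_2\|_F^2}{NT}
\le\frac{c_1^2\|\Ab_1\|_F^2\|\Ab_2\|_F^2}{NT}.
\]
Applied conditionally on $\Fb$, this gives
\begin{equation}\label{eq:lin}
\|\Zb\Lb\|+\|\Zb\bu\|=O_p(N^{-1/2}),\quad \Ub^\top\Zb=O_p(T^{-1/2}),\quad
\Ub^\top\Zb\bu=O_p((NT)^{-1/2}).
\end{equation}
Each entry of $\Sm\Sm^\top-N\Ib_T$ is a sum of $N$ independent centered variables with variance at most $M$, so
\begin{equation}\label{eq:gram}
\|\Sm\Sm^\top-N\Ib_T\|_F=O_p(T\sqrt N).
\end{equation}
Thus $\|\Sm\|^2\le N+O_p(T\sqrt N)$, and by transposition $\|\Sm\|^2\le T+O_p(N\sqrt T)$. Since $\|\Zb\|^2\le c_1^2\|\Sm\|^2/(NT)$,
\begin{equation}\label{eq:two}
\|\Zb\|^2=O_p(T^{-1}+N^{-1/2})\qquad\text{and}\qquad\|\Zb\|^2=O_p(N^{-1}+T^{-1/2}).
\end{equation}
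In particular $\Yb=O_p(1)$. Finally, \eqref{eq:D} yields, for every $\lambda$,
\begin{gather*}
\|\Zb\Wb\Lb\|\le\|\Zb\Lb\|+\|\Zb\bu\|\|\Lb\|,\qquad
\|\Ub^\top\Zb\Wb\|\le\alpha\|\Ub^\top\Zb\|+\|\Ub^\top\Zb\bu\|,\\
\|\Zb\Wb\|^2\le\|\Zb\Wb\Zb^\top\|\le\alpha\|\Zb\|^2+\|\Zb\bu\|^2 .
\end{gather*}
Insert \eqref{eq:lin}, and use the first bound in \eqref{eq:two} for $\delta$ and the second for $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Factor scores.} By Lemma \ref{lem},
\begin{equation}\label{eq:Delta}
\De:=\Yb\Wb\Yb^\top-\Ub\Om\Ub^\top=\Ub\Lb^\top\Wb\Zb^\top+\Zb\Wb\Yb^\top=O_p(\delta),
\end{equation}
because its norm is at most $2\|\Zb\Wb\Lb\|+\|\Zb\Wb\Zb^\top\|$. Weyl's inequality gives $\lambda_r(\La_r)\ge\omega-\|\De\|$, so $\La_r^{-1}=O_p(1)$ by \eqref{eq:nondeg}. Now \eqref{eq:eig} reads
\begin{equation}\label{eq:factor}
\hU-\Ub\Hb=\De\hU\La_r^{-1}=O_p(\delta).
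\end{equation}
Consequently $\Hb^\top\Hb=(\Ub\Hb)^\top(\Ub\Hb)=\Ib_r+O_p(\delta)$. As $\Hb$ is square, it is invertible with probability tending to one, and $\Hb\Hb^\top=\Ib_r+O_p(\delta)$ as well.

\emph{Loadings.} We have $\hL=\Wb\Lb\Ub^\top\hU+\Kb$ with $\Kb=\Wb\Zb^\top\hU$. Substituting $\hU=\Yb\Wb\Yb^\top\hU\La_r^{-1}$ in $\Kb$ and using Lemma \ref{lem},
\[
\Kb=\big(\Wb\Zb^\top\Ub\Lb^\top\Wb+\Wb\Zb^\top\Zb\Wb\big)\Yb^\top\hU\La_r^{-1}=O_p(\eta).
\]
Multiplying the identity in \eqref{eq:factor} by $\Ub^\top$ and using the expression for $\De$ in \eqref{eq:Delta},
\[
\Ub^\top\hU-\Hb=\big(\Lb^\top\Kb+\Ub^\top\Zb\Wb\Yb^\top\hU\big)\La_r^{-1}=O_p(\eta).
\]
Therefore
\begin{equation}\label{eq:load}
\hL-\Wb\Lb\Hb=O_p(\eta).
\end{equation}

\emph{Common components.} By \eqref{eq:factor}, \eqref{eq:load} and $\Hb\Hb^\top=\Ib_r+O_p(\delta)$,
\begin{equation}\label{eq:common}
\hU\hL^\top-\Ub(\Wb\Lb)^\top=O_p(\delta+\eta).
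\end{equation}

The left sides of \eqref{eq:factor}--\eqref{eq:common} have rank at most $2r$, so the same bounds hold in the Frobenius norm. Replacing $\Wb\Lb$ by $\Lb$ in \eqref{eq:load} and \eqref{eq:common} adds $O_p(\|(\Wb-\Ib_N)\Lb\|_F)$. Since $\Tr(\Db^{-2})\ge\max\{1,N\alpha^2\}$,
\[
\delta^2\lesssim\frac1N+\frac{\Tr(\Db^{-2})}{NT^2},\qquad
\eta^2\lesssim\frac1{N^2}+\frac{\Tr(\Db^{-2})}{NT}.
\]
Squaring the three bounds gives \eqref{eq:rF}--\eqref{eq:rC}.
\end{proof}

\section{Proof of Theorem \ref{thm:deg}}\label{app:deg}

We keep the notation of Appendix \ref{app:main}. Neither Lemma \ref{lem} nor \eqref{eq:Delta} used condition \eqref{eq:nondeg}.

\subsection{Proof of part 1}

By Weyl's inequality,
\[
\|\Lb\|\,\|(\Ib_N-\Wb)\Lb\|\ge\|\Lb^\top\Lb-\Om\|\ge\lambda_r(\Lb^\top\Lb)-\omega\ge c_2-o(1).
\]
So the first term on the right of \eqref{eq:rB} and \eqref{eq:rC} is bounded away from zero. The left sides are $O_p(1)$, because $\|\hL\|\le\|\Yb\|=O_p(1)$. \qed

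\subsection{Proof of part 2}

We begin with identities that hold for every design. Put
\[
\Qb=\Ub^\top\hU,\quad \Rb=\Ib_T-\Ub\Ub^\top,\quad s=\|\Rb\hU\|,\quad
\bz=\Zb\bu,\quad \by=\Yb\bu=\Ub\mb+\bz .
\]
For every $r\times r$ matrix $\Ab$ we have $\|\hU-\Ub\Ab\|\ge s$, with equality at $\Ab=\Qb$. Also $\|\Qb^\top\Qb-\Ib_r\|=s^2$. By \eqref{eq:D}, the rate in \eqref{eq:rF} is of exact order $\delta^2$. Hence \eqref{eq:rF} holds with some matrix if and only if $s=O_p(\delta)$. In that case it holds with $\Qb=\Fb^\top\hF/T$, and $\Qb^\top\Qb\pto\Ib_r$.

The case $\lambda=0$ of \eqref{eq:Delta} gives
\[
\De_0:=\Yb\Yb^\top-\Ub\Lb^\top\Lb\Ub^\top=O_p(N^{-1/2}+T^{-1}).
\]
By \eqref{eq:D}, $\Yb\Wb\Yb^\top=\alpha(\Yb\Yb^\top+\lambda\by\by^\top)$. This is the rank-one modification studied by \citet{LP20}, with time and cross-section interchanged. The matrix $\Th=\alpha\La_r^{-1}$ therefore satisfies $\|\Th\|\le1/\lambda_r(\Yb\Yb^\top)=O_p(1)$, by Weyl's inequality. With $\bg=\lambda\Th\hU^\top\by$, the eigenvector equation and its projection by $\Rb$ are
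\begin{align}
\hU&=\Yb\Yb^\top\hU\Th+\by\bg^\top,\label{eq:B1}\\
\Rb\hU&=\Rb\De_0\hU\Th+\Rb\bz\bg^\top.\label{eq:B2}
\end{align}
Splitting $\by$ along $\Ub$ and its orthogonal complement also gives
\begin{equation}\label{eq:B3}
\Th^{-1}\bg=\lambda\Qb^\top(\mb+\Ub^\top\bz)+\lambda(\Rb\hU)^\top\bz .
\end{equation}

Now let the design be admissible. Since $N=O(T^2)$, \eqref{eq:B2} and \eqref{eq:lin} give $s\le O_p(N^{-1/2})(1+\|\bg\|)$. Under (a), \eqref{eq:B1} gives $\|\by\|\|\bg\|=O_p(1)$, while $\|\by\|\pto\beta_\infty>0$. Under (b), \eqref{eq:B3} and \eqref{eq:lin} give
\[
\|\bg\|\le O_p(1)\,\lambda\{\beta+(NT)^{-1/2}+sN^{-1/2}\}\le O_p(1)+o_p(1)(1+\|\bg\|).
\]
In both cases $\bg=O_p(1)$, so $s=O_p(N^{-1/2})$. Together with part 1, this proves the assertion about $\Qb$.

For $\Hb=(\Lb^\top\Lb+\lambda\mb\mb^\top)\Qb\Th$ itself, \eqref{eq:B1} gives
\[
\hU-\Ub\Hb=\De_0\hU\Th+\bz\bg^\top+\lambda\Ub\mb\,\bz^\top\hU\Th .
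\]
Here $\|\bz^\top\hU\|\le\|\Ub^\top\bz\|+s\|\bz\|=O_p((NT)^{-1/2}+N^{-1})$. If $\lambda^2\beta^2=O(\min\{N,T\})$, all three terms are thus $O_p(N^{-1/2})$. This yields \eqref{eq:rF} and $\Hb^\top\Hb\pto\Ib_r$, and part 1 supplies the other two bounds. \qed

\subsection{Proof of part 3}

Let $\Gb$ and $\Sm$ be independent matrices of sizes $T\times r$ and $T\times N$ with independent standard normal entries. Let $\Jb=\operatorname{diag}((-1)^t)_{t\le T}$. For a constant $\sigma>0$ take
\[
\Fb=\sqrt T\,\Gb(\Gb^\top\Gb)^{-1/2},\qquad \Pb_1=\sigma(2\Ib_T+\Jb)^{1/2},\qquad \Pb_2=\Ib_N .
\]
Each column of $\Fb$ is uniform on the sphere of radius $\sqrt T$. Hence $f_{tl}$ has mean $0$, variance $1$ and fourth moment at most $3$, and $\mathbb E\|\bm v^\top\Fb\|^2=r$ for unit $\bm v$. Assumptions \ref{a1} and \ref{a3} therefore hold. The vector $\bz$ is independent of $\Ub$ and has distribution $\mathcal N(\bm0,\sigma^2(2\Ib_T+\Jb)/(NT))$. The law of large numbers and conditioning on $\Ub$ give
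\begin{equation}\label{eq:B4}
\begin{gathered}
\Ub^\top\Jb\Ub\pto\bm0,\qquad \sqrt N\,\Ub^\top\Jb\bz\pto\bm0,\\
N\|\Rb\bz\|^2\pto2\sigma^2,\qquad \sqrt{NT}\,\Ub^\top\bz\stackrel{d}{\rightarrow}\mathcal N(\bm0,2\sigma^2\Ib_r).
\end{gathered}
\end{equation}
Suppose that $s=O_p(\delta)$ for every $\sigma$. We show that the design is admissible.

\emph{Step 1: $N=O(T^2)$.} Otherwise pass to a subsequence with $T^2=o(N)$. We have $\Rb\De_0=\Rb(\Zb\Lb\Ub^\top+\Zb\Zb^\top)$, so \eqref{eq:lin} and \eqref{eq:gram} give $T\Rb\De_0=\sigma^2\Rb(2\Ib_T+\Jb)+o_p(1)$. Since $\hU=\Ub\Qb+o_p(1)$, \eqref{eq:B4} yields
\[
T\Rb\De_0\hU=\sigma^2\Jb\Ub\Qb+o_p(1).
\]
By \eqref{eq:B4} again, the $T\times(r+1)$ matrix $\Vb=(T\Rb\De_0\hU,\ \sqrt N\Rb\bz)$ satisfies $\Vb^\top\Vb\pto\operatorname{diag}(\sigma^4\Ib_r,2\sigma^2)$. Equation \eqref{eq:B2} says that $\Rb\hU=\Vb(\Th/T,\ \bg/\sqrt N)^\top$. Therefore
\begin{equation}\label{eq:B5}
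\|\Th\|/T+\|\bg\|/\sqrt N=O_p(\delta).
\end{equation}
Weyl's inequality gives $\alpha/\|\Th\|=\lambda_r(\La_r)\le\omega+\|\De\|=o_p(1)$. With \eqref{eq:B5} this forces $\alpha/T=o(\delta)$, and so $\delta\asymp N^{-1/2}$. Then \eqref{eq:B5} gives $\Th=o_p(1)$ and $\bg=O_p(1)$, and \eqref{eq:B1} becomes
\[
\hU=\Ub\mb\bg^\top+o_p(1).
\]
All $r$ singular values of $\hU$ equal one. For $r\ge2$ this is a contradiction, because $\Ub\mb\bg^\top$ has rank at most one. For $r=1$ it is a contradiction because $\beta^2\le\omega\to0$.

\emph{Step 2: if $\beta_\infty=0$, then {\rm(b)} holds.} By Step 1, both $s$ and $\De_0$ are $O_p(N^{-1/2})$. Hence \eqref{eq:B2} and \eqref{eq:B4} give $\bg=O_p(1)$, and so $\by\bg^\top=o_p(1)$. The first column of \eqref{eq:B1} now gives $1\le\|\Yb\|^2/\|\Th^{-1}\|+o_p(1)$. Since $\|\Yb\|^2\pto\lambda_1(\SB)$,
\[
\lambda\|\Rb\bz\|^2\le\lambda\|\by\|^2\le\|\Yb\Yb^\top+\lambda\by\by^\top\|=\|\Th^{-1}\|\le\lambda_1(\SB)+o_p(1).
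\]
By \eqref{eq:B4}, $\limsup\lambda/N\le\lambda_1(\SB)/(2\sigma^2)$. As $\sigma$ is arbitrary, $\lambda=o(N)$.

In \eqref{eq:B3} the left side is now $O_p(1)$ and the last term is $O_p(\lambda/N)$. Since $\Qb^\top\Qb\pto\Ib_r$, it follows that $\lambda(\mb+\Ub^\top\bz)=O_p(1)$. The vector $\lambda(\mb-\Ub^\top\bz)$ has the same distribution. Adding and subtracting the two gives $\lambda\beta=O(1)$ and $\lambda\Ub^\top\bz=O_p(1)$. By the last limit in \eqref{eq:B4}, the latter bound means that $\lambda=O(\sqrt{NT})$. Thus (b) holds. \qed

\begin{thebibliography}{99}

\bibitem[Bai(2003)]{Bai03}
Bai, J., 2003. Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bai and Liao(2013)]{BL13}
Bai, J., Liao, Y., 2013. Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

\bibitem[Bai and Ng(2002)]{BN02}
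Bai, J., Ng, S., 2002. Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.

\bibitem[Bai and Ng(2020)]{BN20}
Bai, J., Ng, S., 2020. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Bai and Ng(2023)]{BN23}
Bai, J., Ng, S., 2023. Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916. arXiv:2109.03773.

\bibitem[Chamberlain and Rothschild(1983)]{CR83}
Chamberlain, G., Rothschild, M., 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

\bibitem[He et al.(2024)]{He24}
He, Y., Liu, D., Pan, G., Wang, Y., 2024. Penalized principal component analysis for large-dimension factor model with group pursuit. arXiv:2407.19378.

\bibitem[Lata{\l}a(2005)]{Lat05}
Lata{\l}a, R., 2005. Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society} 133, 1273--1282.

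\bibitem[Lettau and Pelger(2020)]{LP20}
Lettau, M., Pelger, M., 2020. Estimating latent asset-pricing factors. \emph{Journal of Econometrics} 218, 1--31.

\bibitem[Stock and Watson(2002)]{SW02}
Stock, J.H., Watson, M.W., 2002. Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97, 1167--1179.

\bibitem[Yu et al.(2020)]{Yu20}
Yu, L., He, Y., Zhang, X., Zhu, J., 2020. Network-assisted estimation for large-dimensional factor model with guaranteed convergence rate improvement. arXiv:2001.10955.

\bibitem[Zhang et al.(2026)]{ZBC26}
Zhang, Y., Barigozzi, M., Cho, H., 2026. Simultaneous inference for high-dimensional factor models. arXiv:2612.33966.

\end{thebibliography}

\end{document}
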